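\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\hat{\mathcal X}}
\newcommand{\T}{\mathcal T}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\hat{\mathbf x}}
\newcommand{\bu}{\mathbf u}
\newcommand{\bX}{\mathbf X}
\newcommand{\bU}{\mathbf U}
\newcommand{\Ex}{\mathbb E}
\newcommand{\sect}[1]{\bigskip\centerline{\sc #1}\nopagebreak\medskip}
\newcommand{\stm}[1]{\medskip{\it #1:}}
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}

\title{On the Shannon Cipher System With a Guessing Wiretapper:
A Short Proof of Haroutunian's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\it Abstract -} A wiretapper sees the cryptogram of $N$ letters of a
finite memoryless source and must guess them within distortion
$\Delta$, with failure probability at most $\exp\{-NE\}$. Haroutunian
stated a single-letter description of the achievable rates $(R_L,R)$ of
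the maximum and the average number of guesses. We give a short,
self-contained proof for all key rates, all $E>0$ and all
$\Delta\ge0$. One elementary lemma on permutations of coordinates
yields both the optimal attack and the optimal cipher. The two rates
are understood as upper bounds, and the failure probability refers to
the whole system rather than to a single cryptogram. Examples show that
the stated formula fails if either point is read as originally printed.
We also find the region when the rate of the maximum number of guesses
is prescribed exactly.

\sect{I. Introduction}

In the Shannon cipher system \cite{Sh} a message is encrypted with a
secret key and sent over a public channel. A guessing wiretapper knows
the cipher and the cryptogram. He submits candidates to a test until
one of them is close enough to the message or his allowance of guesses
runs out.

The study of guessing goes back to Massey \cite{Ma} and Arikan
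\cite{Ar}. Arikan and Merhav \cite{AM} allowed distortion, and Merhav
and Arikan \cite{MA} solved the cipher problem for exact
reconstruction. Haroutunian \cite{Ha} joined these two models, added a
limit on the number of guesses and a reliability requirement, and
stated the region of achievable rates (Theorem 1 below). His argument
quotes a source coding theorem for type classes and separates several
cases according to the key rate. Its converse part is incomplete,
because no cipher is constructed, as Weinberger and Merhav pointed out
\cite[footnote 1]{WM}. We know of no complete proof in the literature.

Ciphers that resist approximate reconstruction have since been built
for related criteria, in models that also restrict the rate of the
cryptogram. Schieler and Cuff \cite{SC} treat a wiretapper who produces
a list, using a likelihood encoder and the soft covering lemma.
Weinberger and Merhav \cite{WM} and Issa and Wagner \cite{IW} find the
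exponent of success of a single guess. In \cite{IW} the key selects one
of many random rate-distortion codes for each type.

The proof given here uses only the standard estimates for the number,
size and probability of types. It rests on a two-sided bound for the
number of permutations in a suitable family that bring a message close
to a guess (Lemma 2). The lower bound gives the attack, and the upper
bound gives one cipher that serves all types at once. No coding theorem
or covering lemma is quoted, and there is no division into cases.

The ingredients have precedents. The random permutation cipher was
analyzed for information leakage by Kang and Liu \cite{KL}. It was used
against a wiretapper with a list by Yu, Li and Li \cite{YLL}, whose
scheme is the closest to ours. Controlling all possible guesses
simultaneously by a Chernoff bound is the method of \cite{SC}. Covering
by random permutations is due to Ahlswede \cite{Ah}, and interleaving a
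key search with blind guesses is due to Merhav and Arikan \cite{MA}.
Our contribution is to derive the whole region from a single estimate,
and to settle in which sense the stated formula holds.

\sect{II. Definitions}

Logarithms and exponentials have base $2$. The message
$\bX=(X_1,\dots,X_N)$ consists of independent letters with probability
distribution (PD) $P^*$ on a finite set $\X$. The key $\bU$ is uniform
on $\{0,1\}^K$ and independent of $\bX$, where $K=K(N)$ and
$K/N\to R_K$. A {\it cipher} is a function $f_N(\bx,\bu)$ together with
a decryption function satisfying $f_N^{-1}(f_N(\bx,\bu),\bu)=\bx$. The
cryptogram is $W=f_N(\bX,\bU)$.

Let $\Y$ be a finite reproduction alphabet and
$d:\X\times\Y\to[0,\infty)$ a distortion measure. As in \cite{Ha}, each
$x$ is assumed to have a reproduction $z(x)$ with $d(x,z(x))=0$. We
apply $z$ to vectors letter by letter and put
$d(\bx,\by)=N^{-1}\sum_n d(x_n,\hat x_n)$. We say that $\by$
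{\it hits} $\bx$ if $d(\bx,\by)\le\Delta$.

A {\it guessing strategy} with limit $L(N)$ assigns to each cryptogram
$w$ vectors $\by_1(w),\dots,\by_{L(N)}(w)$ in $\Y^N$, not necessarily
distinct. Let $G_N(\bx,w)$ be the least $l$ for which $\by_l(w)$ hits
$\bx$, or $L(N)+1$ if there is none, and write $G_N=G_N(\bX,W)$. The
{\it error probability} is the probability of the messages that are
missed under some key:
$$
e_N=P^{*N}\{\bx:\ G_N(\bx,f_N(\bx,\bu))>L(N)\ \mbox{for some}\ \bu\}.
$$

A pair with $0\le R\le R_L\le\log|\X|$ is
$(R_K,E,\Delta)$-{\it achievable} if against every sequence of ciphers
there are strategies such that
\begin{align}
\liminf_{N\to\infty}N^{-1}\log L(N)&\le R_L,\label{dL}\\
\liminf_{N\to\infty}N^{-1}\log \Ex G_N&\le R,\label{dR}\\
e_N&\le\exp\{-NE\}\quad\mbox{for all large }N.\label{de}
\end{align}
The set of these pairs is denoted by
$\mathcal R_G(P^*,R_K,E,\Delta)$.

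This definition follows the use made of it in the argument of
\cite{Ha}, but differs from the printed one in two respects. There,
(\ref{dL}) and (\ref{dR}) are equalities, and the error probability is
attached to a single cryptogram. Section V shows that either of these
readings makes Theorem 1 false.

We write $H$ for entropy and $D(P\|P^*)$ for divergence. For a PD $V$
on $\X\times\Y$, let $I(V)$ be the mutual information of its two
components. Call $V$ {\it admissible} for $P$ if its first marginal is
$P$ and $\sum V(x,\hat x)d(x,\hat x)\le\Delta$. The rate-distortion
function $R(P,\Delta)$ is the minimum of $I(V)$ over such $V$. Finally,
$$
\alpha(E)=\{P:D(P\|P^*)\le E\},\qquad
R(P^*,E,\Delta)=\max_{P\in\alpha(E)}R(P,\Delta).
$$

\sect{III. Formulation of the Result}

Put $g(P)=\min(R_K,R(P,\Delta))$ and
\begin{align*}
\rho(E)&=\max_{P\in\alpha(E)}g(P)=\min(R_K,R(P^*,E,\Delta)),\\
\gamma(E)&=\max_{P\in\alpha(E)}[\,g(P)-D(P\|P^*)\,].
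\end{align*}

\stm{Theorem 1 {\rm (stated in \cite{Ha})}} For every $P^*$,
$R_K\ge0$, $E>0$ and $\Delta\ge0$,
\begin{multline}\label{main}
\mathcal R_G(P^*,R_K,E,\Delta)\\
=\{(R_L,R):\ \rho(E)\le R_L\le\log|\X|,\ \ \gamma(E)\le R\le R_L\}.
\end{multline}
The region is the same if $\liminf$ is replaced by $\limsup$ in
(\ref{dL}) and (\ref{dR}), or if $e_N$ is replaced by the average error
probability $\Pr\{G_N>L(N)\}$.

\stm{Corollary 1} For large $E$ the set $\alpha(E)$ contains every PD
of finite divergence, so the least achievable $R$ is
$\max_P[g(P)-D(P\|P^*)]$. For Hamming distortion and $\Delta=0$ this is
the first-moment exponent of \cite{MA}.

\stm{Corollary 2} As $E\to0$ the set $\alpha(E)$ shrinks to $P^*$, so
by continuity (Lemma 1) both $\rho(E)$ and $\gamma(E)$ tend to
$\min(R_K,R(P^*,\Delta))$.

\medskip
The same method gives the region for exactly prescribed rates.

\stm{Theorem 2} Under the assumptions of Theorem 1, require equality in
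(\ref{dL}). Then the achievable region is given by (\ref{main}) with
$\gamma(E)$ replaced by
$$
\Phi(R_L)=\max_P\,[\,\min(R_L,g(P))-D(P\|P^*)\,],
$$
and $\Phi(\rho(E))=\gamma(E)$. If some $a\in\Y$ satisfies
$\sum_xP^*(x)d(x,a)>\Delta$, this region is unchanged when equality is
required in (\ref{dR}) as well.

\sect{IV. Proof of Theorem 1}

The type of a vector is its empirical PD, and $\T_P$ is the set of
$N$-vectors of type $P$. We use three standard facts
\cite[Chapter 2]{CK}. With $J=(N+1)^{|\X|}$, there are fewer than $J$
types on $\X$, and
\begin{gather}
J^{-1}\exp\{NH(P)\}\le|\T_P|\le\exp\{NH(P)\},\label{size}\\
J^{-1}\exp\{-ND(P\|P^*)\}\le P^{*N}(\T_P)\le\exp\{-ND(P\|P^*)\}.
\label{prob}
\end{gather}
The corresponding statements hold on $\Y$ and on $\X\times\Y$.

For a type $P$, let $p(P,\by)$ be the fraction of $\T_P$ hit by $\by$,
and let $p_P=\max_{\by}p(P,\by)$. Since $z(\bx)$ hits $\bx$, we have
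$p_P>0$.

\stm{Lemma 1} Uniformly over types,
$-N^{-1}\log p_P=R(P,\Delta)+o(1)$. The function $R(\cdot,\Delta)$ is
continuous.

\stm{Proof} Let $V$ be a joint type with marginals $P$ and $\hat P$. By
symmetry, each $\by\in\T_{\hat P}$ has joint type $V$ with the same
fraction of $\T_P$. By (\ref{size}) this fraction is
$$
\frac{|\T_V|}{|\T_P|\,|\T_{\hat P}|}=\exp\{-NI(V)+O(\log N)\}.
$$
Each $p(P,\by)$ is a sum of polynomially many such terms with $V$
admissible for $P$, and every admissible joint type occurs for some
$\by$. Hence $-N^{-1}\log p_P$ equals, up to a uniform $o(1)$, the
minimum of $I(V)$ over admissible joint types.

This minimum is at least $R(P,\Delta)$. For the other direction, take a
PD $V(x,\hat x)=P(x)Q(\hat x|x)$ attaining $R(P,\Delta)$. Round each
entry with $\hat x\ne z(x)$ down to a multiple of $1/N$, and move the
removed mass to $(x,z(x))$. The distortion does not grow, so the result
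is an admissible joint type within $\ell_1$-distance $2|\X||\Y|/N$ of
$V$. The first claim follows because $I$ is uniformly continuous.

Now let $P,P'$ be arbitrary PDs, with $V$ optimal for $P$ as before.
Start from the entries $\min(P(x),P'(x))\,Q(\hat x|x)$ and add mass
$\max(P'(x)-P(x),0)$ at $(x,z(x))$. This gives a PD admissible for $P'$
within distance $\|P-P'\|_1$ of $V$. The roles of $P$ and $P'$ can be
exchanged, so uniform continuity of $I$ gives the second claim. \qed

Permutations of $\{1,\dots,N\}$ act on vectors by reordering
coordinates, and $d(\sigma\bx,\by)=d(\bx,\sigma^{-1}\by)$. Put
$c=1+N\log(|\X||\Y|)$.

\stm{Lemma 2} For every integer $M\ge1$ there are permutations
$\sigma_1,\dots,\sigma_M$ such that for all types $P$, all $\bx\in\T_P$
and all $\by\in\Y^N$, the number
$Z(\bx,\by)=|\{j:\by\mbox{ hits }\sigma_j\bx\}|$ satisfies
\begin{equation}\label{two}
\tfrac12Mp(P,\by)-c\ \le\ Z(\bx,\by)\ \le\ 2Mp(P,\by)+c.
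\end{equation}

\stm{Proof} Choose the permutations independently and uniformly. Each
$\sigma_j\bx$ is uniform on $\T_P$, so $Z=Z(\bx,\by)$ is binomial with
parameters $M$ and $p=p(P,\by)$. Therefore
$$
\Ex\,2^{Z}=(1+p)^M\le2^{2Mp},\qquad
\Ex\,2^{-Z}=(1-p/2)^M\le2^{-Mp/2}.
$$
The sum of $2^{Z-2Mp}+2^{Mp/2-Z}$ over all pairs $(\bx,\by)$ thus has
mean at most $2|\X|^N|\Y|^N=2^c$. For some choice of permutations the
sum is at most $2^c$, and then so is each of its terms. \qed

The next statement shows that, up to polynomial factors, a message of
type $P$ costs
$$
n_P=\min(2^K,1/p_P)
$$
guesses. By Lemma 1, uniformly over types,
\begin{equation}\label{nP}
n_P=\exp\{N(g(P)+o(1))\}.
\end{equation}

\stm{Proposition} (a) For every cipher there are guesses
$\by_1(w),\by_2(w),\dots$ that hit every message of every type $P$,
under every key, within the first $4cJn_P$ attempts.

(b) There is a cipher such that for every strategy, every type $P$ of
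positive probability and every real $m>0$,
\begin{equation}\label{hard}
\Pr\{G_N\le\min(m,L(N))\mid\bX\in\T_P\}\le3cm/n_P.
\end{equation}

\stm{Proof} (a) For each type $P$ take $\by$ attaining $p_P$, and apply
Lemma 2 with $M=\lceil3c/p_P\rceil\le4c/p_P$. The lower bound in
(\ref{two}) is positive, so every $\bx\in\T_P$ is hit by an entry of
the list $\sigma_1^{-1}\by,\dots,\sigma_M^{-1}\by$. Form one more list
from the $2^K$ vectors $z(f_N^{-1}(w,\bu))$, one of which hits the true
message. There are at most $J$ lists in all. In round $j=1,2,\dots$
submit the $j$th entry of each list, repeating the lists cyclically. A
message of type $P$ is hit within $\min(2^K,4c/p_P)\le4cn_P$ rounds.

(b) Apply Lemma 2 with $M=2^K$, index the permutations by the keys, and
put
$$
f_N(\bx,\bu)=\sigma_{\bu}^{-1}\bx .
$$
Condition on $\bX\in\T_P$. For each value of the key, $W$ is uniform on
$\T_P$, so $W$ and $\bU$ are independent. Given also $W=w$, the message
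is therefore $\sigma_{\bU}w$ with $\bU$ still uniform. By the upper
bound in (\ref{two}), the guess $\by_l(w)$ hits it with probability
$$
2^{-K}Z(w,\by_l(w))\le2p_P+c\,2^{-K}\le3c/n_P.
$$
Sum over $l\le\min(m,L(N))$ and average over $w$. \qed

We now prove the two inclusions in (\ref{main}). Only PDs that vanish
wherever $P^*$ does need be considered. They form a compact convex set,
on which $g$ and $D(\cdot\|P^*)$ are continuous. Evaluating
$g(P)-D(P\|P^*)$ at a PD attaining $\rho(E)$ gives
\begin{equation}\label{rg}
\rho(E)-E\le\gamma(E).
\end{equation}

\stm{The inclusion $\supseteq$} Take any ciphers and the guesses of
part (a). By (\ref{nP}) there is a sequence $\varepsilon_N\to0$ such
that every message of type $P$ is hit within
$\exp\{N(g(P)+\varepsilon_N)\}$ attempts. Put $E_N=E+N^{-1}\log J$ and
stop after
$$
L(N)=\lceil\exp\{N(\rho(E_N)+\varepsilon_N)\}\rceil
$$
guesses. All messages with type in $\alpha(E_N)$ are then hit under
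every key. By (\ref{prob}),
\begin{gather*}
\Pr\{G_N>L(N)\}\le e_N\le J\exp\{-NE_N\}=\exp\{-NE\},\\
\Ex G_N\le J\exp\{N(\gamma(E_N)+\varepsilon_N)\}+(L(N)+1)\exp\{-NE\}.
\end{gather*}
We have $\rho(E_N)\to\rho(E)$ and $\gamma(E_N)\to\gamma(E)$, because
$\alpha(E_N)\supseteq\alpha(E)$ and all limit points of the maximizing
PDs lie in $\alpha(E)$. Together with (\ref{rg}) this gives
$$
\lim N^{-1}\log L(N)=\rho(E),\qquad
\limsup N^{-1}\log\Ex G_N\le\gamma(E).
$$
So every pair on the right of (\ref{main}) is achievable.

\stm{The inclusion $\subseteq$} Take the ciphers of part (b), and any
strategies satisfying (\ref{dL}), (\ref{dR}) and
$\Pr\{G_N>L(N)\}\le\exp\{-NE\}$ for large $N$. Fix $P$ with
$D(P\|P^*)<E$. Choose types $P_N\to P$ of positive probability and put
$m_N=n_{P_N}/(6c)$. By (\ref{nP}), (\ref{prob}) and continuity,
\begin{equation}\label{lim}
N^{-1}\log m_N\to g(P),\qquad
N^{-1}\log P^{*N}(\T_{P_N})\to-D(P\|P^*).
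\end{equation}
Condition on $\bX\in\T_{P_N}$. By (\ref{hard}), a hit within $m_N$
guesses has probability at most $1/2$. Failure has probability at most
$\exp\{-NE\}/P^{*N}(\T_{P_N})$, which tends to $0$. For large $N$ the
event $m_N<G_N\le L(N)$ therefore has conditional probability at least
$1/4$. Hence
$$
L(N)>m_N,\qquad \Ex G_N\ge\tfrac14\,m_N\,P^{*N}(\T_{P_N}),
$$
and (\ref{lim}) gives $R_L\ge g(P)$ and $R\ge g(P)-D(P\|P^*)$.

These inequalities extend by continuity to every $P\in\alpha(E)$, since
$(1-t)P+tP^*$ has divergence at most $(1-t)E<E$ for $0<t<1$. Thus
$R_L\ge\rho(E)$ and $R\ge\gamma(E)$.

The first inclusion was proved with upper limits and $e_N$, and the
second with lower limits and the average error probability. All the
variants in Theorem 1 follow. \qed

\stm{Remark} In \cite{Ha} the limit $L(N)$ may not exceed the total
number of vectors. This does not affect Theorem 1. Delete every guess
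that hits no vector of $\X^N$ missed by the earlier guesses. No hit is
lost or delayed, and at most $\min(|\X|,|\Y|)^N$ guesses remain.

\sect{V. Proof of Theorem 2 and Counterexamples}

\stm{Proof of Theorem 2} Theorem 1 gives $R_L\ge\rho(E)$. Take the
ciphers of part (b) and any $P$ of finite divergence, with $P_N$ and
$m_N$ as in (\ref{lim}). By (\ref{hard}),
$$
\Ex G_N\ge\tfrac12\min(m_N,L(N))\,P^{*N}(\T_{P_N}).
$$
Equality in (\ref{dL}) now gives $R\ge\min(R_L,g(P))-D(P\|P^*)$, and so
$R\ge\Phi(R_L)$.

Conversely, let $R_L\ge\rho(E)$. In the attack of Section IV replace
the limit by $L'(N)=\max(L(N),\lceil\exp\{NR_L\}\rceil)$, which has
rate $R_L$. The error probability does not increase. On $\T_P$ we have
$$
G_N\le\min(L'(N)+1,\ \exp\{N(g(P)+\varepsilon_N)\}),
$$
so (\ref{prob}) gives $\limsup N^{-1}\log\Ex G_N\le\Phi(R_L)$.

In the maximum defining $\Phi(\rho(E))$, the PDs in $\alpha(E)$ give
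exactly $\gamma(E)$. The others give at most $\rho(E)-E$, so
$\Phi(\rho(E))=\gamma(E)$ by (\ref{rg}).

Finally, let $\Phi(R_L)\le R\le R_L$ and let $a$ be as in the theorem.
Put $\lceil\exp\{NR\}\rceil$ copies of $(a,\dots,a)$ in front of the
guesses. By the law of large numbers they miss with probability tending
to $1$. The rate of $\Ex G_N$ is then exactly $R$, and that of the
limit is still $R_L$. \qed

The last assertion needs some hypothesis, since $\Delta\ge\max d$
forces $G_N=1$. The two examples below concern the printed definitions
of \cite{Ha}. Both use binary alphabets, Hamming distortion and
$\Delta=0$, so that $R(P,0)=H(P)$.

\stm{Example 1 {\rm (equalities in the rates)}} Let $P^*=(0.1,0.9)$ and
$R_K=1$. Since $H(P^*)<0.47$, Corollary 2 puts the pair $(1,1/2)$ in
the region (\ref{main}) for small $E$. But $P=(1/4,3/4)$ gives
$\Phi(1)\ge\log1.6>0.67$. By Theorem 2 this pair is not achievable with
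equality in (\ref{dL}).

\stm{Example 2 {\rm (error for a single cryptogram)}} Let $P^*$ be
uniform, $K=\lfloor N/2\rfloor$ and $E=1/4$, so that
$\rho(E)=\gamma(E)=1/2$. The formulas of \cite{Ha} bound, for each $w$,
the $P^{*N}$-probability of the messages missed by the list for $w$.
They can be read in two ways. If all messages count, then
$L(N)\ge2^N(1-2^{-N/4})$, which forces $R_L=1$. If only messages that
can produce $w$ count, there are at most $2^K$ of them, with total
probability at most $2^{-N/2}$. Then $L(N)=1$ suffices and $(0,0)$ is
achievable. Neither reading gives (\ref{main}).

\end{document}
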